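# Sharp Worst-Case Convergence of the Optimized Cutting Plane Algorithm for Lipschitz Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Franc and Sonnenburg (2009) showed that the optimized cutting plane algorithm (OCA) reaches precision $\varepsilon$ within about $8C^2G^2/\varepsilon$ iterations, the same bound as for the standard cutting plane algorithm (CPA). Here $C$ is the regularization constant and $G$ bounds the subgradients. We determine how far this bound can be improved for non-negative convex $G$-Lipschitz risks in unrestricted dimension. As $\varepsilon\to0$, the worst-case number of iterations of OCA is $(2+o(1))C^2G^2/\varepsilon$, however its parameter $\mu$ is chosen. For CPA the sharp constant is 4, and it drops to 2 if CPA remembers its best iterate. The lower bounds follow from a complete description of the continuous curves that arise as scaling limits of the upper and lower objective values. Every such curve of OCA is attained on risks where OCA and CPA compute identical cutting planes. These risks are multi-class SVM risks with a general loss function. For binary SVMs we prove only an upper bound, with a leading constant 16 times smaller than before.

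**Keywords:** risk minimization, cutting plane algorithm, line-search, lower bounds, support vector machine

## 1. Introduction

Linear classifiers and many other models are trained by solving

$$w^*=\operatorname*{argmin}_{w\in\mathbb R^n}F(w):=\tfrac12\|w\|^2+CR(w),\tag{1}$$

where $C>0$ and the risk $R$ is convex and non-negative. The cutting plane algorithm (CPA), implemented in the BMRM solver of Teo et al. (2007, 2010), replaces $R$ by a growing maximum of affine minorants. Franc and Sonnenburg (2009) modified it in three ways. Their optimized cutting plane algorithm (OCA) keeps a best-so-far solution, improves it by an exact line-search, and takes each cutting plane near that solution, at a position set by a parameter $\mu$.

OCA was much faster in their experiments, but their analysis does not separate the two methods. If the subgradients have norm at most $G$, both bounds have the leading term $8Q$, where

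$$Q:=C^2G^2/\varepsilon .$$

The bound is also independent of $\mu$. Their proof produces an additional non-negative term, which they suggest as the reason for the speedup and leave unestimated. It is thus open what the three modifications are worth in the worst case.

The order $1/\varepsilon$ is unavoidable for non-smooth strongly convex minimization (Nemirovsky and Yudin, 1983). The work closest to ours is by Saha et al. (2009), who construct a risk on which BMRM needs about $Q/2$ iterations, and by Zhang et al. (2010), who give $\Omega(1/\varepsilon)$ examples for SVM losses. These results leave a factor of 16 open and do not treat OCA. Sharp constants are known for other methods. Drori and Teboulle (2016) design an exactly optimal variant of Kelley's method for problems without the quadratic term, and Zhu et al. (2026) study sharp constants for the projected subgradient method.

We obtain the following results for $G$-Lipschitz risks, in unrestricted dimension and as $Q\to\infty$.

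- The worst-case number of iterations is $(2+o(1))Q$ for OCA and $(4+o(1))Q$ for CPA. The lower bound for OCA holds even if $\mu$ is chosen anew in each iteration with full knowledge of the risk.
- CPA also has the constant 2 if its stopping condition uses the best iterate. Hence the line-search, the new cutting plane selection and the additional term contribute nothing to the leading term.
- We characterize all continuous limiting convergence curves of CPA and OCA. Apart from the evident ordering and monotonicity constraints, they are subject to one integral inequality and nothing else.

The last statement is modeled on the theorem of Greenbaum et al. (1996) about convergence curves of GMRES. Our lower bounds cannot come from an argument that applies to all first-order methods, because a simple subgradient method needs only $\frac32Q+O(1)$ iterations.

Section 2 recalls the algorithms. Section 3 states the results and specializes them to SVMs. Section 4 constructs the worst-case risks, and Section 5 concludes. The proofs are completed in the appendices.

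## 2. Cutting Plane Algorithms

After $t$ cutting planes have been computed, the reduced problem is

$$w_t=\operatorname*{argmin}_wF_t(w):=\tfrac12\|w\|^2+C\max\Big\{0,\max_{1\le i\le t}\big(\langle a_i,w\rangle+b_i\big)\Big\}.\tag{2}$$

Its value $L_t:=F_t(w_t)$ is non-decreasing in $t$ and at most $F(w^*)$. In particular, $w_0=0$ and $L_0=0$.

**Algorithm 1 (OCA).** Set $w_0^b=0$. For $t=0,1,\dots$:

1. Compute $w_t$ from (2).
2. If $t\ge1$, let $w_t^b$ minimize $F$ on the ray $\{(1-k)w_{t-1}^b+kw_t: k\ge0\}$.
3. Choose $\mu_t\in(0,1]$ and put $w_t^c=(1-\mu_t)w_t^b+\mu_tw_t$.
4. Compute $a_{t+1}\in\partial R(w_t^c)$ and $b_{t+1}=R(w_t^c)-\langle a_{t+1},w_t^c\rangle$.

The original algorithm uses a constant $\mu_t=\mu$. CPA omits Step 2 and uses $w_t^c=w_t$. We write BCPA for CPA with the best-iterate stopping condition of Teo et al. (2010). Each method stops at the first $t$ with

$$U_t-L_t\le\varepsilon,\qquad U_t:=\begin{cases}F(w_t)&\text{for CPA},\\ \min_{s\le t}F(w_s)&\text{for BCPA},\\ F(w_t^b)&\text{for OCA}.\end{cases}\tag{3}$$

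We call this $t$ the number of iterations. All subproblems are solved exactly. The known guarantee, which our proofs do not use, is the following.

**Theorem 1** (Teo et al., 2007; Franc and Sonnenburg, 2009) *If the subgradients of $R$ have norm at most $G$, then CPA, and OCA with any $\mu\in(0,1]$, stop within $\log_2\frac{F(0)}{4C^2G^2}+8Q-2$ iterations.*

## 3. Worst-Case Convergence

We first improve the upper bound, under a slightly weaker assumption.

**Theorem 2** *Assume that some ball of radius $G$ contains the zero vector and all subgradients $a_i$ computed in the run. Then OCA and BCPA satisfy, for every $T\ge2$,*

$$U_T-L_T\le\frac{2C^2G^2}{T}\left(1+\sqrt{\frac{2+2\ln T}{T-1}}\right)^2.\tag{4}$$

*For $Q\ge2$ they stop within $2Q+O(\sqrt{Q\ln Q})$ iterations, and CPA stops within $4Q+O(\sqrt{Q\ln Q})$ iterations. The implied constants are absolute.*

Next we describe the runs that can occur. Fix $C$ and $G$ and ignore the stopping condition. A pair $(u,\ell)$ of continuous functions on $[0,1]$ is *attainable* by an algorithm if, for each $N$, there is a run on a non-negative convex $G$-Lipschitz risk, of any finite dimension, such that

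$$\max_{0\le t<N}\left(\Big|\frac{NU_t}{C^2G^2}-u\Big(\frac tN\Big)\Big|+\Big|\frac{NL_t}{C^2G^2}-\ell\Big(\frac tN\Big)\Big|\right)\longrightarrow0\qquad(N\to\infty).\tag{5}$$

**Theorem 3** *(a) A continuous pair $(u,\ell)$ is attainable by CPA if and only if*

$$\ell(0)=0,\qquad \min u\ge\ell(1),\qquad \ell(x_2)-\ell(x_1)\ge\frac12\int_{x_1}^{x_2}(u-\ell)^2\quad\text{for all }x_1\le x_2.\tag{6}$$

*(b) It is attainable by OCA if and only if (6) holds and $u$ is non-increasing.*

*In both cases the risks can be chosen piece-wise linear, of dimension $O(N)$, and with $NF(w^*)/(C^2G^2)\to\ell(1)$. In case (b) the same risks serve for all choices of the $\mu_t$, and on them the first $N$ cutting planes of OCA and CPA coincide.*

Suitable curves show that Theorem 2 is asymptotically sharp.

**Theorem 4** *Fix $C,G>0$ and $\sigma\in(0,1)$. For all sufficiently small $\varepsilon$ there are two non-negative, convex, piece-wise linear, $G$-Lipschitz risks of dimension $O(Q)$ with the following properties.*

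1. *On the first, BCPA and OCA with any choice of the $\mu_t$ have $U_t-F(w^*)>\varepsilon$ for all $t<(2-\sigma)Q$.*
2. *On the second, CPA has $U_t-L_t>\varepsilon$ for all $t<(4-\sigma)Q$.*

*Hence the worst-case number of iterations on $G$-Lipschitz risks is $(2+o(1))Q$ for OCA and BCPA, and $(4+o(1))Q$ for CPA.*

Theorem 2 is proved in Appendix A, and Theorems 3 and 4 in Appendix B.

**Remark 1** The lower bound for OCA concerns the true error $F(w_t^b)-F(w^*)$, so no other stopping condition avoids it. It also needs no unfavorable tie-breaking, since our risks are differentiable wherever one of these cutting planes is taken.

**Remark 2** The additional term in Lemma 1 of Franc and Sonnenburg (2009) is a multiple of $\|w_t^c-w_t\|^2$. In the construction of Section 4 this quantity is $O(N^{-2})$, while the gap is of order $N^{-1}$.

**Remark 3** The constant 2 is a limitation of these algorithms and not of the problem class. The next proposition, proved in Appendix C, shows this. It joins the step size of Shalev-Shwartz et al. (2007) to a shifted version of that of Lacoste-Julien et al. (2012). We include it only for comparison and do not claim that its constant is optimal.

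**Proposition 5** *Let $R$ be convex and $G$-Lipschitz, and let $M\ge2$ be an integer. Put $w_1=0$ and $w_{t+1}=(1-\lambda_t)w_t-\lambda_tCa_t$, where $a_t\in\partial R(w_t)$ and $\lambda_t=\max\{1/t,\,2/(t+M)\}$. Then*

$$\min_{t\le3M}F(w_t)-F(w^*)\le\frac{C^2G^2}{2(M-1)}.$$

### 3.1 Linear Binary SVM Classifiers

For the hinge risk on examples $(x_i,y_i)$, $i=1,\dots,m$, every subgradient has the form $-\frac1m\sum_i\pi_iy_ix_i$ with $\pi_i\in[0,1]$. Let $X=\frac1m\sum_i\|x_i\|$. All vectors of this form, including zero, lie within distance $X/2$ of $-\frac1{2m}\sum_iy_ix_i$. By Theorem 2, the binary solver OCAS stops within $(\frac12+o(1))C^2X^2/\varepsilon$ iterations. Theorem 1 with $G=X$ has a leading term 16 times larger. We do not claim that $\frac12$ is sharp for this subclass.

### 3.2 General Linear Multi-Class SVM Classifiers

Our risks have the form $R(w)=\max\{0,\max_y(c_y+\langle g_y,w\rangle)\}$ with all $c_y>0$. This is the margin re-scaling risk, equation (15) of Franc and Sonnenburg (2009), for a single example. The correct class has feature vector zero, and class $y$ has feature vector $g_y$ and loss $c_y$. Theorems 3 and 4 therefore apply to their multi-class solver OCAM when the loss, the feature map and the number of classes are unrestricted.

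## 4. Construction of the Worst-Case Risks

Measuring $w$ in units of $CG$ and $F$ in units of $C^2G^2$, we assume $C=G=1$ from now on. Theorem 3 will follow by approximation from the next result.

**Theorem 6** *Let $u,\ell\in C^1[0,1]$ satisfy*

$$\ell(0)=0,\qquad\min u>\ell(1),\qquad\ell'>\tfrac12(u-\ell)^2.\tag{7}$$

*For every sufficiently large cube $N$ there is a 1-Lipschitz risk on $\mathbb R^{N+2}$, of the form given in Section 3.2, such that CPA satisfies (5) and $NF(w^*)\to\ell(1)$. If $u'<0$ on $[0,1]$, the risk can be chosen so that OCA, with any $\mu_t$, computes the same first $N$ cutting planes as CPA and has $F(w_t^b)=u(t/N)/N$ for $t<N$.*

There are two difficulties. First, each cutting plane should raise $L_t$ as little as possible, which suggests mutually orthogonal steps. But such steps accumulate, and strong convexity then makes $F$ too large at the early iterates. We therefore use orthogonal steps only within blocks, and each block leads from one short vector to another one orthogonal to it.

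Second, the line-search must be controlled. We add to $F$ a piece, called the floor, that never yields a cutting plane. In every iteration the line-search descends along the floor until it meets the piece that CPA would select.

The idea of prescribing a trajectory and fitting a function to it comes from performance estimation (Taylor et al., 2017). Our cutting planes are moving averages of differences of consecutive coordinates, which are the building blocks of the chain function of Nesterov (2004).

A *paraboloid* is a function $\frac12\|w\|^2$ plus an affine function. It is convenient to use shifted coordinates, in which the starting point $w_0$ is non-zero and the regularizer is $\frac12\|w-w_0\|^2$.

### 4.1 Scales

Fix $k\in(0,1)$. If $u'<0$ on $[0,1]$, choose it so that $k\max\ell'\le\min|u'|$. Let $N=J^3$ and $K=J^2$. For $0\le j<J$, *block $j$* consists of the indices $jK\le t<(j+1)K$.

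All asymptotic notation refers to $J\to\infty$, is uniform in the indices, and may depend on $u,\ell,k$. The symbol $\Theta$ is used only for positive quantities. Define

$$\rho_j^2=\frac{K\ell'(j/J)}{N^2}\quad(0\le j\le J),\qquad\delta_j^2=\frac{\rho_j^2+\rho_{j+1}^2}{K},\qquad u_t=\frac{u(t/N)}N.$$

Put $L_0=0$ and $L_{t+1}=L_t+\frac12\delta_j^2$ for $t$ in block $j$, and let $\gamma_t=u_t-L_t$. Then

$$\rho_j=\Theta(J^{-2}),\qquad\rho_{j+1}/\rho_j\to1,\qquad\delta_j=\Theta(J^{-3}),\qquad NL_t=\ell(t/N)+o(1).\tag{8}$$

The numbers $u_t$, $L_t$ and $\gamma_t$ change by $O(J^{-6})$ per step. By (7), there is a constant $c>0$ such that

$$u_r-L_t=\Theta(J^{-3})\quad\text{for all }r,t,\qquad\gamma_t\le(1-c)\delta_j\quad\text{for }t\text{ in block }j.\tag{9}$$

### 4.2 The Iterates

We build points $w_0,\dots,w_N$ whose steps in block $j$ have length $\delta_j$. Along with them we define

$$P_t(w)=L_t+\tfrac12\|w-w_t\|^2,\qquad z_0=w_0,\qquad z_t=(1-k)z_{t-1}+kw_t.\tag{10}$$

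The $z_t$ will be the best-so-far solutions. Both $z_{t-1}$ and $z_t$ are weighted averages of points $w_r$ with $r\le t$, and under these weights the mean of $t-r$ is at most $1/k$. In particular, both lie within $O(J^{-3})$ of $w_t$.

Start with a vector $w_0\in\mathbb R^1$ of length $\rho_0$. Let $s=jK$, and suppose that $w_0,\dots,w_s$ form a basis of $\mathbb R^{s+1}$ with $\|w_s\|=\rho_j$. Within block $j$ we write $\delta=\delta_j$ and $\rho=\rho_{j+1}$, and omit the block index from other local symbols. Put $\beta_j(w)=\langle w,w_{jK}\rangle/\rho_j^2$ and

$$v_0=\gamma_0+J^{-6},\qquad v_s=\frac{u_s-P_s(z_s)-(1-\beta_j(z_s))\rho^2}{\beta_j(z_s)}\quad(j\ge1).\tag{11}$$

As part of the induction we verify below that

$$v_s=\gamma_s+\Theta(J^{-5})\qquad(j\ge1).\tag{12}$$

Thus $K\delta^2/v_s=O(J^{-1})$. Hence there is a unique $h=\Theta(J^{-2})$ for which the numbers

$$\omega_i=\delta^2\Big(\frac1{v_s}+\frac ih\Big),\qquad0\le i<K,\tag{13}$$

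sum to one. They form a positive increasing arithmetic progression with mean $1/K$. So $\omega_i\le2/K$ for all $i$, and $\omega_i\ge1/K$ for $i\ge K/2$. Moreover, $\omega_i=2i/K^2+O(J^{-3})$, which gives $\sum_i\omega_i^2=(\frac43+o(1))/K$.

Take a space $E_j$ with orthonormal basis $e_0,\dots,e_{K-1},f$, and set

$$B=\frac{\rho^2}{\delta}\sum_i\omega_ie_i+\zeta f,\qquad A=B-\delta\sum_ie_i.$$

The first term of $B$ has squared norm $(\frac23+o(1))\rho^2$. We can therefore choose $\zeta=\Theta(J^{-2})$ so that $\|B\|=\rho$. Then $\langle A,B\rangle=0$ and $\|A\|^2=K\delta^2-\rho^2=\rho_j^2$.

Attach $E_j$ isometrically by identifying $A$ with $w_s$, and the orthogonal complement of $A$ in $E_j$ with $K$ new coordinates. Define

$$w_{s+i}=A+\delta\sum_{l<i}e_l,\qquad0\le i\le K.$$

These points span $E_j$, have norm $O(J^{-2})$, and end at $w_{s+K}=B$. So $w_0,\dots,w_{s+K}$ form a basis of $\mathbb R^{s+K+1}$. Since $B$ lies in the new coordinates,

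$$\beta_{j+1}(w_r)=0\quad(r\le s),\qquad\beta_{j+1}(w_{s+i})=\sum_{l<i}\omega_l.\tag{14}$$

It remains to verify (12) at $s'=s+K$ when $s'<N$. By (14),

$$1/K\le1-\beta_{j+1}(w_r)\le2(s'-r)/K\qquad(r<s').$$

Averaging gives $(1-k)/K\le1-\beta_{j+1}(z_{s'})\le2/(kK)$. The numerator in (11) is thus $\gamma_{s'}+O(J^{-6})$, and the denominator is $1-\Theta(J^{-2})$. This proves (12), with constants that do not accumulate from block to block.

### 4.3 The Floor

Add one more coordinate, with unit vector $e_*$. The points $z_0,\dots,z_N$ form a basis of $\mathbb R^{N+1}$. So there is a unique $\varphi\in\mathbb R^{N+1}$ such that

$$\Phi(w)=\tfrac12\|w\|^2+\langle\varphi,w\rangle-\tfrac12\langle e_*,w\rangle$$

satisfies $\Phi(z_t)=u_t$ for all $t$. Like every paraboloid, it obeys

$$\Phi(z_t)=(1-k)\Phi(z_{t-1})+k\Phi(w_t)-\tfrac12k(1-k)\|w_t-z_{t-1}\|^2.$$

Consequently,

$$\Phi(w_t)=u_t+O(J^{-6}).\tag{15}$$

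### 4.4 The Cutting Planes

In the block starting at $s$, define the affine functions

$$\chi_s(w)=-\frac{\langle e_0,w-B\rangle}{\delta},\qquad\chi_{s+i}(w)=\frac{\langle e_{i-1}-e_i,w-B\rangle}{\delta}\quad(1\le i<K).$$

Among the points $w_s,\dots,w_{s+K}$, the function $\chi_t$ equals one at $w_t$ and zero at the others. By (13), $v_s\chi_s(0)=\rho^2$ and $h\chi_{s+i}(0)=\rho^2$ for $i\ge1$. Put

$$\psi_s=v_s\chi_s,\qquad\psi_t=(1-\eta_t)\psi_{t-1}+\eta_th\chi_t\quad(s<t<s+K),\tag{16}$$

and let $q_t=P_s+\psi_t$ for every $t$ in the block. Write $v_t=\eta_th$ for $s<t<s+K$. Whatever the numbers $\eta_t$ are,

$$\psi_t(0)=\rho^2,\qquad\psi_t(w_r)=0\quad(t<r\le s+K),\qquad q_t(w_t)=L_t+v_t.\tag{17}$$

The last identity uses $P_s(w_r)=L_r$ for $s\le r\le s+K$, which holds because the steps are orthogonal. We choose each $\eta_t$ so that $q_t(z_t)=u_t$. Lemma 3 shows that this is possible. Finally, set

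$$F=\max\{P_0,\Phi,q_0,\dots,q_{N-1}\},\qquad R=F-P_0.\tag{18}$$

Since $P_0$ is the regularizer, $R$ is a maximum of affine functions, one of which is zero. Translating $w_0$ to the origin gives an instance of (1).

## 5. Conclusions

For Lipschitz risks in unrestricted dimension, the leading term of the known bound for OCA can be improved by a factor of exactly four. OCA has half the worst-case iteration count of CPA, and keeping the best solution accounts for all of this gain. In the scaling limit, the continuous convergence curves of OCA are precisely those of CPA whose upper curve is non-increasing.

An explanation of the observed speedups must therefore use more than a bound on the subgradients. We leave open the sharp constant for binary SVMs and the size of the second-order term, for which we have proved only the upper estimate $O(\sqrt{Q\ln Q})$.

## Appendix A. Convergence Analysis

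We keep the normalization $C=G=1$. For an arbitrary run, let

$$q_t(w)=\tfrac12\|w\|^2+\langle a_{t+1},w\rangle+b_{t+1},\qquad v_t=q_t(w_t)-L_t.$$

The earlier analysis bounds the distance between two subgradients by 2 in every step, which costs a factor of four. We avoid this loss by isolating a term that telescopes. The first lemma is the part of Lemma 1 of Franc and Sonnenburg (2009) that we need.

**Lemma 1** *All three algorithms satisfy $v_t\ge U_t-L_t$.*

PROOF: For CPA and BCPA we have $q_t(w_t)=F(w_t)\ge U_t$. The same holds for OCA at $t=0$. For $t\ge1$, the point $w_t^c$ lies on the search ray, so

$$q_t(w_t^b)\le F(w_t^b)\le F(w_t^c)=q_t(w_t^c).$$

Convexity of $q_t$ and $\mu_t>0$ give $q_t(w_t)\ge q_t(w_t^c)\ge U_t$. ∎

**Lemma 2** *Let $p$ be the center of the ball in Theorem 2, and let $\theta_t=L_t-\frac12\|w_t+p\|^2$. Then, for all $t$ and all $1\le r<s$,*

$$v_t\le\sqrt{2(L_{t+1}-L_t)}+\theta_{t+1}-\theta_t,\qquad\theta_s-\theta_r\le2\sqrt{2(L_s-L_r)},\tag{19}$$

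$$\sum_{t=r}^{s-1}v_t\le\big(\sqrt{s-r}+2\big)\sqrt{2(L_s-L_r)}.\tag{20}$$

PROOF: For any $r\le s$, strong convexity gives $L_s\ge F_r(w_s)\ge L_r+\frac12\|w_s-w_r\|^2$. Since $q_t(w_{t+1})\le L_{t+1}$,

$$v_t\le q_t(w_t)-q_t(w_{t+1})+L_{t+1}-L_t=\langle a_{t+1}-p,w_t-w_{t+1}\rangle+\theta_{t+1}-\theta_t.$$

As $\|a_{t+1}-p\|\le1$, the first inequality follows.

By optimality in (2), $-w_r$ is a convex combination of $0,a_1,\dots,a_r$. Hence $\|w_r+p\|\le1$. With $\Delta=L_s-L_r$, we get

$$\theta_s-\theta_r\le\Delta+\langle w_r+p,w_r-w_s\rangle\le\Delta+\sqrt{2\Delta}.$$

The first cutting plane is taken at zero, so $L_1\ge\min q_0=F(0)-\frac12\|a_1\|^2\ge F(0)-2$. Thus $\Delta\le2$, and therefore $\Delta\le\sqrt{2\Delta}$. This proves the second inequality. Summing (19) and applying the Cauchy–Schwarz inequality yields (20). ∎

PROOF OF THEOREM 2: Let $U$ be any number with $U\le U_t$ for $1\le t<T$. Put $H_t=L_T-L_t$ and

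$$S=\sum_{t=1}^{T-1}tH_t=\sum_{t=1}^{T-1}\frac{t(t+1)}2(L_{t+1}-L_t).$$

We weight iteration $t$ by $t$, as is usual for subgradient and conditional gradient methods (Bach, 2015). The Cauchy–Schwarz inequality and (19) give

$$\sum_{t=1}^{T-1}t\sqrt{2(L_{t+1}-L_t)}\le2\sqrt{S(T-1)},$$

$$\sum_{t=1}^{T-1}t(\theta_{t+1}-\theta_t)=\sum_{t=1}^{T-1}(\theta_T-\theta_t)\le2\sum_{t=1}^{T-1}\sqrt{2H_t}\le2\sqrt{S(2+2\ln T)}.$$

By Lemma 1, $v_t\ge U-L_T+H_t$. With $D=\sqrt{T-1}+\sqrt{2+2\ln T}$, we obtain

$$\frac{T(T-1)}2(U-L_T)\le2D\sqrt S-S\le D^2.$$

For OCA and BCPA the sequence $U_t$ is non-increasing. Taking $U=U_T$ proves (4) and their iteration bound.

For CPA, take $U=F(w^*)$. Then $L_{2T}-L_T$ is at most the right-hand side of (4). Applying (20) with $r=T$ and $s=2T$ gives

$$\min_{T\le t<2T}(U_t-L_t)\le\frac2T\Big(1+O\big(\sqrt{\ln T/T}\big)\Big).$$

This is at most $\varepsilon$ for some $T=2Q+O(\sqrt{Q\ln Q})$. ∎

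## Appendix B. Analysis of the Worst-Case Risks

We use the notation of Section 4 and take $J$ sufficiently large. Lemma 3 estimates the parameters, Lemma 4 solves the reduced problems, Lemma 5 identifies the active pieces of $F$, and Lemma 6 bounds the gradients. Theorems 6, 3 and 4 then follow in this order.

Let $s=jK$, and let $g$ be an affine function with gradient in $E_j$. The orthogonal projection of $w_r$ onto $E_j$ is $\beta_j(w_r)A$ for $r\le s$, and $\beta_{j+1}(w_r)B$ for $r\ge s+K$. Hence

$$g(w_r)=(1-\beta_j(w_r))\,g(0)+\beta_j(w_r)\,g(A)\qquad(r\le s),\tag{21}$$

$$g(w_r)=(1-\beta_{j+1}(w_r))\,g(0)+\beta_{j+1}(w_r)\,g(B)\qquad(r\ge s+K).\tag{22}$$

Define the affine functions $d_t=q_t-\Phi$, and put $\xi_t=d_t(w_t)$. By (15) and (17),

$$\xi_t=v_t-\gamma_t+O(J^{-6}),\qquad\xi_0=d_0(z_0)=J^{-6}.\tag{23}$$

**Lemma 3** *The $\eta_t$ can be chosen so that $d_t(z_t)=0$ for $1\le t<N$. If $t\ge1$ is the first index of a block, then $\xi_t=\Theta(J^{-5})$. If $t$ is not the first index of a block, then*

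$$\eta_t=\Theta(J^{-1}),\qquad\xi_t=\Theta(J^{-4}),\qquad v_t-(1-\eta_t)v_{t-1}=\Theta(J^{-4}).$$

PROOF: Let $s=jK$ with $j\ge1$. Applying (21) to $\psi_s$ and averaging gives

$$q_s(z_s)=P_s(z_s)+(1-\beta_j(z_s))\rho^2+\beta_j(z_s)v_s,$$

which equals $u_s$ by (11). The estimate for $\xi_s$ follows from (12) and (23).

Now consider any block, let $s<t<s+K$, and proceed by induction on $t$. With the affine function $S_t=\Phi-P_s-h\chi_t$, recursion (16) reads

$$d_t=(1-\eta_t)d_{t-1}-\eta_tS_t.\tag{24}$$

For $r<t$ we have $0\le h\chi_t(w_r)\le\rho^2$, using (14) and (21) when $r<s$. Also, $P_s(w_r)=L_t+O(J^{-4})$. By (9) and (15),

$$S_t(w_r)=u_r-L_t+O(J^{-4})>0\qquad(r<t).\tag{25}$$

Averaging gives $S_t(z_{t-1})=\gamma_t+O(J^{-4})$.

Put $\tau=(1-k)/k$. The condition $d_t(z_t)=0$ is equivalent to

$$\xi_t=\tau\eta_tS_t(z_{t-1})-\tau(1-\eta_t)d_{t-1}(z_{t-1}).$$

Here $d_{t-1}(z_{t-1})\in\{0,J^{-6}\}$ and $\xi_t=\eta_th+L_t-\Phi(w_t)$. So this is a linear equation of the form $\eta_t\,(h+O(J^{-3}))=\gamma_t+O(J^{-6})$. Its solution satisfies

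$$\eta_t=\frac{\gamma_t}h\big(1+O(J^{-1})\big),\qquad\xi_t=\frac{\tau\gamma_t^2}h+O(J^{-5}).$$

These are the first two estimates. By (23), $v_t-v_{t-1}$ is $O(J^{-5})$ if $t>s+1$, and $\Theta(J^{-4})$ if $t=s+1$. Adding $\eta_tv_{t-1}=\Theta(J^{-4})$ proves the third. ∎

**Lemma 4** *For $0\le t\le N$, the paraboloid $P_t$ is a convex combination of $P_0,q_0,\dots,q_{t-1}$, and none of these functions exceeds $L_t$ at $w_t$. Hence their maximum has the unique minimizer $w_t$, with value $L_t$. Moreover, $\frac12\|w_t-w_r\|^2\le L_t-L_r$ for $r\le t$.*

PROOF: Consider the block starting at $s=jK$. By (16),

$$\nabla\psi_{s+i}=-\frac{v_{s+i}}\delta e_i+p_i,\qquad p_0=0,\qquad p_i=(1-\eta_{s+i})p_{i-1}+\kappa_ie_{i-1},\tag{26}$$

where $\kappa_i=\big(v_{s+i}-(1-\eta_{s+i})v_{s+i-1}\big)/\delta=\Theta(J^{-1})$ by Lemma 3. Thus $p_i$ is a non-negative combination of $e_0,\dots,e_{i-1}$. By induction, $-e_i$ is a non-negative combination of $\nabla\psi_s,\dots,\nabla\psi_{s+i}$.

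For $1\le i\le K$, the affine function $P_{s+i}-P_s$ has gradient $-\delta\sum_{l<i}e_l$. It vanishes at $B$, as do all the $\psi_{s+l}$. Therefore

$$P_{s+i}-P_s=\sum_{l<i}\alpha_l\psi_{s+l}\qquad\text{with all }\alpha_l\ge0.$$

Evaluating at zero gives $\rho^2\sum_{l<i}\omega_l=\rho^2\sum_l\alpha_l$, so $\sum_l\alpha_l\le1$. Hence $P_{s+i}$ is a convex combination of $P_s,q_s,\dots,q_{s+i-1}$. Induction over the blocks proves the first assertion.

Next we show that $\beta_{j+1}(w_r)\le1$ for $r\ge s+K$. Along block $j+1$ this sequence runs from 1 to 0. Its increments are $(\rho_{j+2}^2\omega_i-\delta_{j+1}^2)/\rho_{j+1}^2$, with the $\omega_i$ of that block. They increase, so the sequence is convex and stays at most 1. After that block it is zero.

The function $P_{s+K}-P_s$ and each $\psi_t$ of block $j$ take the value $\rho^2$ at zero and vanish at $B$. By (22), for $t$ in block $j$ and $r\ge s+K$,

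$$q_t(w_r)=P_{s+K}(w_r)=P_s(w_r)+\rho^2\big(1-\beta_{j+1}(w_r)\big)\ge P_s(w_r).$$

For fixed $r$, the values $P_{jK}(w_r)$ with $jK\le r$ are thus non-decreasing in $j$, and the last of them equals $L_r$. So $P_0(w_r)\le L_r$, and $q_t(w_r)\le L_r$ for all $t$ in blocks completed by time $r$. If $t<r$ lie in the same block, then $q_t(w_r)=L_r$ by (17). This proves the second assertion.

The maximum of $P_0,q_0,\dots,q_{t-1}$ is therefore at least $P_t$ everywhere and at most $L_t$ at $w_t$, which identifies its minimizer. The two assertions also give $P_r(w_t)\le L_t$ for $r\le t$, which is the distance bound. ∎

**Lemma 5** *For $0\le t<N$, the only piece attaining the maximum in (18) at $w_t$ is $q_t$. For $1\le t<N$, both $q_t$ and $\Phi$ attain the maximum at $z_t$.*

PROOF: All $\xi_t$ are positive, so $q_t(w_t)>\Phi(w_t)$. We compare the remaining pieces with $\Phi$.

*Earlier pieces.* By Lemma 4, (9) and (15), $P_0-\Phi$ is negative at every $w_t$, and hence at every $z_t$. Likewise, $d_r(w_t)\le-\Theta(J^{-3})$ for $r<t$. Since $d_r(z_r)\le J^{-6}$, recursion (10) gives $d_r(z_t)<0$ for $r<t$.

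*Later pieces.* It remains to show, by induction on $t$, that

$$d_t(w_r)<\xi_r\quad(0\le r<t),\qquad d_t(z_r)\le0\quad(1\le r<t).\tag{27}$$

Suppose that $t$ is not the first index of a block. The induction hypothesis and Lemma 3 give $d_{t-1}(w_r)\le\xi_r$ and $d_{t-1}(z_r)\le0$ for the stated ranges of $r$. By (25), $S_t$ is positive at all these points. So (27) follows from (24).

Now let $t=s=jK$ with $j\ge1$. By (21), $d_s(w_r)=v_s\beta_j(w_r)-M_r$ for $r\le s$, where

$$M_r=\Phi(w_r)-P_s(w_r)-(1-\beta_j(w_r))\rho^2=u_r-L_s+O(J^{-4}).$$

We apply (14) to block $j-1$ and distinguish three ranges.

- If $r\le s-K$, then $\beta_j(w_r)=0$ and $M_r>0$. So $d_s(w_r)<0$.
- If $s-K\le r\le s-K/2$, then $\beta_j(w_r)\le\frac12$, while $M_r$ and $v_s$ both equal $\gamma_s+O(J^{-4})$. Again $d_s(w_r)<0$.
- If $s-K/2\le r<s$, then passing from $r$ to $r+1$ raises $v_s\beta_j(w_r)$ by at least $v_s/K=\Theta(J^{-5})$. Each of the three terms of $M_r$ changes by $O(J^{-6})$. So $d_s(w_{r+1})>d_s(w_r)$.

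In the first two ranges, $d_s(w_r)<0<\xi_r$. In the third, $r$ is not the first index of a block, so $\xi_r=\Theta(J^{-4})$, whereas $d_s(w_r)<\xi_s=O(J^{-5})$. This proves the first part of (27).

The three cases also show that once a term of $d_s(w_0),\dots,d_s(w_s)$ is positive, all later terms are positive. If $d_s(z_r)>0$ for some $r<s$, then some term of index at most $r$ is positive. Recursion (10) would then give $d_s(z_s)>0$, contradicting Lemma 3. ∎

**Lemma 6** *The risk $R$ is 1-Lipschitz, and each of its non-zero affine pieces is positive at $w_0$.*

PROOF: In (26), $p_{i-1}$ is orthogonal to $e_{i-1}$. Hence $\|p_i\|^2\le(1-\eta_{s+i})\|p_{i-1}\|^2+\kappa_i^2$, and by induction

$$\|p_i\|^2\le\max_l\kappa_l^2/\eta_{s+l}=O(J^{-1}).$$

Since $v_t=\gamma_t+O(J^{-4})$, (9) gives

$$\|\nabla(q_t-P_0)\|=\|\nabla\psi_t+w_0-w_s\|\le1-c+o(1).$$

For the floor, let $t=s+i$ with $0\le i<K$. Then

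$$\tfrac12\|w_{t+1}\|^2-\tfrac12\|w_t\|^2=\rho^2\omega_i-\tfrac12\delta^2=O(J^{-6}).$$

Together with (15), this gives $\langle\varphi,e_i\rangle=O(J^{-3})$. Also, $\langle\varphi,B\rangle=\Phi(B)-\frac12\rho^2=O(J^{-3})$. The definition of $B$ now yields $\zeta\langle\varphi,f\rangle=O(J^{-3})$, so $\langle\varphi,f\rangle=O(J^{-1})$.

The projection of $\varphi$ onto each $E_j$ thus has squared norm $O(J^{-2})$. The space $\mathbb R^{N+1}$ is the orthogonal sum of $E_0$ and subspaces of $E_1,\dots,E_{J-1}$. Hence $\|\varphi\|^2=O(J^{-1})$, and $\|\nabla(\Phi-P_0)\|=\frac12+o(1)$.

Finally, $P_0(w_0)=0$, $\Phi(w_0)=u_0>0$ and $q_t(w_0)\ge\psi_t(w_0)$. In block 0 we have $\psi_t(w_0)=v_0\prod_{r=1}^t(1-\eta_r)>0$. In later blocks, $\psi_t(w_0)=\rho^2$ by (14) and (21). ∎

PROOF OF THEOREM 6: By Lemma 6, the risk has the required form. By Lemmas 4 and 5 and induction, CPA visits $w_0,\dots,w_N$ and adds the cutting plane $q_t-P_0$ in iteration $t$. Its upper values are $F(w_t)=L_t+v_t=u_t+O(J^{-4})$ for $t<N$. Together with (8), this proves (5).

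Put $b=\Phi(w_N)-L_N=\Theta(J^{-3})$. At the point $w_N+2be_*$, every piece of $F$ is at most $L_N+2b^2$. Hence $L_N\le F(w^*)\le L_N+O(J^{-6})$, and $NF(w^*)\to\ell(1)$.

Now assume $u'<0$. We first show that $z_t$ minimizes $F$ on the line through $z_{t-1}$ and $w_t$, for $1\le t<N$. Lemma 4 gives $\frac12\|w_t-w_r\|^2\le(t-r)\max\ell'/N^2$. Averaging with the weights of $z_{t-1}$ and using convexity, we obtain

$$\tfrac12\|z_t-z_{t-1}\|^2=\frac{k^2}2\|w_t-z_{t-1}\|^2\le\frac{k\max\ell'}{N^2}\le u_{t-1}-u_t.$$

Therefore

$$\langle\nabla\Phi(z_t),z_{t-1}-z_t\rangle=u_{t-1}-u_t-\tfrac12\|z_t-z_{t-1}\|^2\ge0.$$

In the opposite direction, (15) and Lemma 3 give

$$\langle\nabla q_t(z_t),w_t-z_t\rangle=q_t(w_t)-u_t-\tfrac12\|w_t-z_t\|^2=\xi_t+O(J^{-6})>0.$$

Thus $F\ge\Phi\ge u_t$ on one side of $z_t$, and $F\ge q_t\ge u_t$ on the other. By Lemma 5, $F(z_t)=u_t$. So $z_t$ is the minimizer, and it is unique by strict convexity.

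Differences of pieces are affine. By Lemma 5, $q_t$ is therefore the only maximal piece at $(1-\mu_t)z_t+\mu_tw_t$ for every $\mu_t\in(0,1]$. By induction, OCA has $w_t^b=z_t$ and computes the same cutting planes as CPA, and $F(w_t^b)=u_t$ for $1\le t<N$. At $t=0$ the construction gives $F(w_0^b)=u_0+N^{-2}$, so the equality stated in Theorem 6 holds at this one index only up to $N^{-2}$. This has no effect on (5). ∎

PROOF OF THEOREM 3: *Necessity.* The relations $L_0=0$ and $U_t\ge F(w^*)\ge L_{N-1}$ give the first two conditions in (6). For OCA, $U_t$ is non-increasing, and hence so is $u$. For $0<x_1<x_2<1$, apply Lemma 1 and (20) with $r=\lfloor x_1N\rfloor$ and $s=\lfloor x_2N\rfloor$. In the limit,

$$0\le\int_{x_1}^{x_2}(u-\ell)\le\sqrt{2(x_2-x_1)\big(\ell(x_2)-\ell(x_1)\big)}.$$

Square this and divide by $2(x_2-x_1)$. Summing over finer and finer partitions and using continuity gives the third condition.

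*Sufficiency.* We approximate $(u,\ell)$ by pairs satisfying (7). Note that (6) implies $u\ge\ell$. For $0<\sigma<\frac15$, put

$$\tilde u(x)=(1-5\sigma)u(x)+\sigma(3-x),\qquad\tilde\ell(x)=(1-5\sigma)\ell(x)+\sigma x.$$

Then $\min\tilde u\ge\tilde\ell(1)+\sigma$ and $0\le\tilde u-\tilde\ell\le(1-5\sigma)(u-\ell)+5\sigma\cdot\frac35$. Convexity of the square gives

$$\tfrac12(\tilde u-\tilde\ell)^2\le(1-5\sigma)\tfrac12(u-\ell)^2+\tfrac9{10}\sigma.$$

By (6), we can therefore write

$$\tilde\ell(x)=m(x)+\int_0^x\Big(\tfrac12(\tilde u-\tilde\ell)^2+\tfrac\sigma{10}\Big),$$

where $m$ is continuous and non-decreasing, with $m(0)=0$.

Keep the integral fixed, and replace $m$ and the upper curve $\tilde u$ by their Bernstein polynomials of high degree. These converge uniformly and preserve endpoint values, monotonicity and affine functions. The resulting pair is $C^1$, satisfies (7), and is within $O(\sigma)$ of $(u,\ell)$. If $u$ is non-increasing, the new upper curve has derivative at most $-\sigma$.

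Apply Theorem 6 to this pair. If $N$ is not a cube, use the next cube $N'$. Since $N'/N\to1$ and the curves are uniformly continuous, the limits are unchanged. Letting $\sigma$ tend to zero sufficiently slowly with $N$ completes the proof. ∎

PROOF OF THEOREM 4: Let $a>0$. The pair

$$u(x)=\frac2a,\qquad\ell(x)=\frac2a-\frac2{x+a}$$

satisfies (6), and $u$ is non-increasing. On the risks constructed for Theorem 3(b), both OCA and CPA satisfy (5), and $NF(w^*)\to\ell(1)$. So OCA and BCPA have

$$U_t-F(w^*)\ge\Big(\frac2{1+a}-o(1)\Big)\frac1N\qquad(t<N).$$

Choose $a$ with $2/(1+a)>2-\sigma$ and take $N=\lceil(2-\sigma)Q\rceil$. This proves the first claim.

For the second claim, put $g_0=4/(1+2a)$ and

$$g(x)=\max\Big\{\frac2{x+a},\,g_0\Big\},\qquad\ell(x)=\frac12\int_0^xg^2,\qquad u=\ell+g.$$

The function $u$ is constant on $[0,\frac12]$ and increasing afterwards. Since $g_0\le4$,

$$\ell(1)=\ell(\tfrac12)+g_0^2/4\le\ell(\tfrac12)+g_0=\min u.$$

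Thus (6) holds, and Theorem 3(a) gives $U_t-L_t\ge(g_0-o(1))/N$ for $t<N$. Choose $a$ with $g_0>4-\sigma$ and take $N=\lceil(4-\sigma)Q\rceil$. The matching upper bounds are those of Theorem 2. ∎

## Appendix C. The Subgradient Method

PROOF OF PROPOSITION 5: Let $C=G=1$. Put $g_t=w_t+a_t$, $X_t=\|w_t-w^*\|^2$ and $\Delta_t=F(w_t)-F(w^*)$. Strong convexity gives $\langle g_t,w_t-w^*\rangle\ge\Delta_t+X_t/2$ and $\Delta_t\ge X_t/2$.

For $t\ge2$, define $\nu_t=\lambda_t/(1-\lambda_t)$ and $V_{t+1}=X_{t+1}+\nu_t\|w_{t+1}\|^2$. We have $w_{t+1}=w_t-\lambda_tg_t$ and

$$\|w_{t+1}\|^2=(1-\lambda_t)\|w_t\|^2+\lambda_t\|a_t\|^2-\lambda_t(1-\lambda_t)\|g_t\|^2.$$

The terms containing $\|g_t\|^2$ cancel in $V_{t+1}$, which leaves

$$V_{t+1}\le(1-\lambda_t)X_t+\lambda_t\|w_t\|^2-2\lambda_t\Delta_t+\lambda_t\nu_t.$$

For $t\le M$ we have $\lambda_t=1/t$. Using $2\Delta_t\ge X_t$ and $\|w_2\|\le1$, we get $V_3\le1$ and

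$$V_{t+1}\le\frac{t-2}tV_t+\frac1{t(t-1)}\qquad(3\le t\le M).$$

By induction, $V_{M+1}\le1/(M-1)$.

For $M<t\le3M$, put $r=t+M$, so that $\lambda_t=2/r$. Since $\lambda_t=(1-\lambda_t)\nu_t\le(1-\lambda_t)\nu_{t-1}$,

$$r(r-1)V_{t+1}\le(r-1)(r-2)V_t-4(r-1)\Delta_t+\frac{4(r-1)}{r-2}.$$

Sum over $r=2M+1,\dots,4M$ and use $(r-1)/(r-2)\le M/(M-1)$. This gives

$$4M(6M-1)\min_{t\le3M}\Delta_t\le\frac{2M(2M-1)+8M^2}{M-1}=\frac{2M(6M-1)}{M-1}.$$

Dividing by $4M(6M-1)$ proves the claim. ∎
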